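# Lower bounds and exact algorithms for Gaussian sampling with hierarchical covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric factorization of Ambikasaran, O'Neil and Singh draws a sample from $\mathcal N(0,A)$ in $O(n\log n)$ operations when $A$ is an $n\times n$ hierarchically off-diagonal low-rank (HODLR) matrix of fixed rank. We show that whether this can be improved depends on the condition number $K$. For fixed rank and $K=n^{\Theta(1)}$, any method that draws samples one at a time from a read-only table of $O(n\log n)$ words of $O(\log n)$ bits must, for some $A$, read $\Omega(n\log n)$ words per sample. The bound is unconditional and allows arbitrary preprocessing, nonlinear samplers and total variation error $3/4$. In the other direction, for fixed rank we give an exact sampler that uses $O(n\log(K\log n))$ expected operations on real numbers and $O(\log n)$-bit integers, with the same order of setup cost and storage as the factorization. For bounded $K$ this is $O(n\log\log n)$, which is less than the number of parameters in $A$. For fixed rank, $K\le n^{O(1)}$ and the above storage, the upper and lower bounds agree within a factor $O(\log\log n)$.

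**Key words.** Hierarchical matrix, symmetric factorization, Gaussian sampling, cell-probe lower bound, mixed precision

**AMS subject classifications.** 15A23, 65C10, 68Q17

## 1. Introduction

This article studies the cost of generating a Gaussian vector whose covariance matrix is hierarchical. Such matrices are common in Gaussian process regression [2, 13]; see [12] for a survey of the associated solvers. A Monte Carlo calculation often processes the covariance once and then samples it many times, so the cost per sample is the quantity of interest.

For a symmetric positive-definite (SPD) HODLR matrix of fixed rank, Ambikasaran, O'Neil and Singh [1] compute a factorization $A=WW^T$ in $O(n\log^2n)$ operations. A sample $Wz$, with $z$ standard normal, then costs $O(n\log n)$, which they describe as near optimal. With nested bases the cost falls to $O(n)$ [1, 18]. We ask whether the logarithm is necessary when the bases are not nested.

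The matrix has order $n\log n$ parameters, but this count does not answer the question. A sampler has to get only a distribution right. It need not apply a factor to a prescribed vector, and it may consult different parameters on different runs. Indeed, we prove two results that point in opposite directions. Below, $p$ is the off-diagonal rank, $\kappa$ is the number of levels, and $K$ bounds the condition number.

The first result (Theorem 3.1) is a trade-off between storage and sampling cost. Suppose that $\kappa\ge6$ and that $K$ exceeds a sufficiently large constant times $(p\kappa)^4$. A sampler that works from a read-only table of $S$ words of $w$ bits must then, in the worst case, read

$$
\Omega\left(\min\left\{\frac Bw,\ \frac{n\ln K}{\ln(2+Sw/B)}\right\}\right),\qquad B=pn\kappa\ln K,
$$

words per sample. For fixed $p$, $K=n^{\Theta(1)}$ and $w=O(\log n)$, the sampler of [1] is therefore optimal among all samplers with the same order of storage. In that setting, a cost of $O(n)$ per sample requires storage $n^{1+\Omega(1)}$.

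The second result (Theorem 4.1) shows that a dependence on $K$ is unavoidable. Using real arithmetic and operations on $O(\log n)$-bit integers, an exact sample can be drawn in $O(pn\log(2p\kappa K))$ expected operations. The algorithm usually reads only the leading bits of most stored numbers, yet its output has no bias. Table 1 compares the bounds.

**Table 1.** Cost per sample for fixed rank and storage $O(n\log n)$. The lower bounds are worst-case and assume stored words of $O(\log n)$ bits.

| Condition number | Method of [1] | New upper bound | Lower bound |
|---|---|---|---|
| $K\le\log^5n$ | $O(n\log n)$ | $O(n\log\log n)$ | $n$ (output size) |
| $\log^5n\le K\le n$ | $O(n\log n)$ | $O(n\log K)$ | $\Omega\Big(\dfrac{n\log K}{\log(2+\log n/\log K)}\Big)$ |
| $K=n^{\Theta(1)}$ | $O(n\log n)$ | $O(n\log n)$ | $\Omega(n\log n)$ |

The earlier lower bounds for Gaussian sampling that we know of concern oracle models. Chewi et al. [5] and Zhou and Suzuki [20] count matrix-vector queries, and Liu [11] bounds the number of bits that a sampler must receive, using diagonal covariances. We are not aware of an earlier superlinear bound for sampling from an arbitrarily preprocessed HODLR matrix.

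The closest result is due to Clifford, Grønlund and Larsen [6]. They prove a trade-off of the same form for multiplying a stored dense matrix over a finite field by a given vector. Like them, we use the cell-sampling method [10, 14]. Their theorem does not cover our problem, because a sampler chooses its own input, and generating a pair $(z,f(z))$ can be easier than evaluating $f$ [16]. Our linear relations are also real and hold only approximately. We replace their counting of linearly independent queries by an entropy inequality. The two quantities in that inequality are analogous to the two rates in channel synthesis [7].

The upper bound combines the factorization of [1] with Wilson's layered multishift coupling [17] and the classical squeeze principle [8]. Kalinin and Pagh [9] also resolve most coordinates in low precision when sampling a dithered privacy mechanism. Low-precision storage of HODLR matrices is analyzed in [4], where it perturbs the matrix. Here it affects only the running time.

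Section 2 recalls the factorization and defines the samplers under consideration. Section 3 proves the lower bound, and Section 4 presents the exact sampler. Section 5 summarizes the results and their limitations.

## 2. Sampling with HODLR covariance matrices

### 2.1. The symmetric factorization

Let $n=2p\,2^\kappa$ with $p,\kappa\ge1$. Repeated bisection of $\{1,\dots,n\}$ gives a binary tree with $\kappa$ levels below the root and leaves of size $2p$. We identify a node with its index set, and leaves have height $0$. A matrix is HODLR of rank $p$ if each block indexed by two distinct siblings has rank at most $p$.

Let $\mathcal H(p,\kappa,K)$ be the set of symmetric HODLR matrices of rank $p$ satisfying

$$K^{-1}I\preceq A\preceq I.$$

Norms are Euclidean or spectral. We use the following result of [1], with the dependence on the rank and the leaf size written out.

**Theorem 2.1** ([1]). *Let $A$ be an SPD HODLR matrix of order $N$ and rank $p$, with $\kappa$ levels and leaves of size $d\ge p$, given by its leaf blocks and low-rank factors. In $O(N(d+p\kappa)^2)$ operations one can compute*

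$$A=WW^T,\qquad W=A_\kappa A_{\kappa-1}\cdots A_0 .$$

*Each $A_j$ is block diagonal. The blocks of $A_\kappa$ have order $d$. The other blocks have the form $I+QXQ^T$, where $Q$ has at most $2p$ orthonormal columns. Storing $W$, or applying $W$ or $W^{-1}$ to a vector, costs $O(N(d+p\kappa))$.*

### 2.2. General samplers

We use the cell-probe model [19], which charges only for reading memory.

**Definition 2.2.** An *$(S,w,t)$-sampler* for $\mathcal H(p,\kappa,K)$ consists of a map that assigns to each $A$ a read-only table of $S$ words of $w$ bits, together with a randomized procedure. The procedure has access to $A$ only through the table. It reads words adaptively and outputs $x\in\mathbb R^n$. For every $A$ in the class we require that

1. the expected number of words read is at most $t$;
2. the law of $x$ is within total variation distance $3/4$ of $\mathcal N(0,A)$.

All maps are assumed measurable. Preprocessing, computation with real numbers and random variates are free. Each sample uses fresh randomness, and no state is carried from one sample to the next.

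**Remark 2.3.** The method of [1] fits this definition with $S,t=O(pn\kappa)$ and $w=O(\log(nK))$. A block of $A_jA_j^T$ is either a diagonal block of $A$ or an SPD $2\times2$ block matrix with identity diagonal blocks. Hence $\|A_j\|\le\sqrt2$, all partial products have norm at most $\sqrt n$, and all stored entries are $O(1)$. Rounding these entries to $O(\log(nK))$ bits changes $W$ by at most $(nK)^{-10}$. Since $\|W^{-1}\|\le\sqrt K$, the law of $Wz$ changes by at most $1/n$.

## 3. A lower bound for general samplers

**Theorem 3.1.** *There are absolute constants $c,K_0>0$ with the following property. Let $\kappa\ge6$, $K\ge K_0(p\kappa)^4$ and $B=pn\kappa\ln K$. Every $(S,w,t)$-sampler for $\mathcal H(p,\kappa,K)$ satisfies*

$$
t\ \ge\ c\,\min\left\{\frac Bw,\ \frac{n\ln K}{\ln(2+Sw/B)}\right\}.
$$

The proof rests on three lemmas. The first constructs covariances whose samples nearly satisfy many linear equations. The second shows that, for a fast sampler, a small part of the table already generates a widely spread set of samples. The third shows that this part of the table must then reveal much about the coefficients of the equations.

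We take $K_0=(4e^{12})^4$ and put $\delta=4p\kappa/\sqrt K$, so that

$$\ln(1/\delta)\ge\tfrac14\ln K+12. \tag{3.1}$$

### 3.1. A family of covariance matrices

Call the first $p$ indices of each leaf *free*, and let $F$ be the set of all free indices. For an internal node $v$, define two index sets:

- $F_v$ consists of the free indices in the left child of $v$;
- $T_v$ consists of the last $p$ indices of the leftmost leaf in the right child of $v$.

In any subtree, every leaf except the leftmost contains $T_v$ for exactly one node $v$ of that subtree. In particular, the sets $T_v$ are disjoint. If $v$ has height $j$, then $m_v:=|F_v|=p2^{j-1}$. The sets $F_v$ at a given height are disjoint and have total size $n/4$.

Let $\theta=(U_v)$ be a collection of matrices $U_v\in[-1,1]^{p\times m_v}$, one for each internal node. It has $pn\kappa/4$ entries. Define the lower triangular matrix $G_\theta$ by letting $g=G_\theta z$ have

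$$
g_{T_v}=m_v^{-1/2}U_vz_{F_v}+\delta z_{T_v} \tag{3.2}
$$

for each $v$, and $g_i=z_i$ at all other indices.

**Lemma 3.2.** *For every $\theta$, the matrix $G_\theta G_\theta^T/(4p\kappa)$ belongs to $\mathcal H(p,\kappa,K)$.*

*Proof.* Let $v$ have left child $v_1$ and right child $v_2$. By triangularity, the rows of $G_\theta$ in $v_1$ vanish on the columns in $v_2$. Now take $i\in v_2\setminus T_v$. If $i$ belongs to some $T_u$, then $i$ is not in the leftmost leaf of $v_2$, so $u$ lies in the subtree of $v_2$. In every case, row $i$ is supported in $v_2$. The block $(v_2,v_1)$ of $G_\theta G_\theta^T$ therefore vanishes outside the $p$ rows $T_v$.

Write $G_\theta=(I+L)\Lambda$, where $\Lambda$ is diagonal with entries $1$ and $\delta$, and $L$ consists of the blocks $m_v^{-1/2}U_v$. The nonzero columns of $L$ are free and its nonzero rows are not, so $L^2=0$. Each block has Frobenius norm at most $\sqrt p$. All blocks have disjoint rows, and blocks at the same height have disjoint columns, so $\|L\|^2\le p\kappa$. Consequently

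$$\|G_\theta\|^2\le4p\kappa,\qquad \|G_\theta^{-1}\|^2=\|\Lambda^{-1}(I-L)\|^2\le4p\kappa/\delta^2 .$$

The eigenvalues of the matrix in the statement thus lie between $\delta^2/(4p\kappa)^2=1/K$ and $1$. ∎

After scaling its output, we may regard a given sampler as sampling from $\nu_\theta=\mathcal N(0,G_\theta G_\theta^T)$. Under $\nu_\theta$ the free coordinates are standard normal, whatever the value of $\theta$.

### 3.2. Relative entropy

Let $\gamma$ denote standard Gaussian measure in the appropriate dimension. For a random vector $X$ and a random variable $Y$, write

$$D(X\mid Y)=\mathbb E\,\mathrm{KL}(P_{X\mid Y}\,\|\,\gamma).$$

Relative entropy and mutual information $I(\cdot\,;\cdot)$ are measured in nats. We need three standard facts [15]: the chain rule, superadditivity with respect to a product measure, and the Donsker–Varadhan inequality. They state that

$$D(X\mid Y,Y')=D(X\mid Y)+I(X;Y'\mid Y), \tag{3.3}$$

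$$\sum_iD(X_{J_i}\mid Y)\le D(X\mid Y)\quad\text{for disjoint index sets }J_i, \tag{3.4}$$

$$D(X\mid Y)\ge\mathbb Ef(X,Y)-\mathbb E\ln\int e^{f(x,Y)}\,\gamma(dx). \tag{3.5}$$

### 3.3. Sampling from part of the table

Let $\pi$ be the uniform distribution on the cube of parameters $\theta$.

**Lemma 3.3.** *Suppose that an $(S,w,t)$-sampler exists. Put $\tau=\min\{S,\lfloor8t\rfloor\}$, let $s$ be an integer with $\tau\le s\le S$, and set*

$$h=\ln\left[\binom S\tau\Big/\binom s\tau\right].$$

*There are jointly distributed random variables $(\theta,x,Z)$ such that:*

1. *the law of $(\theta,x)$ is at most $8\,\pi(d\theta)\,\nu_\theta(dx)$;*
2. *$I(\theta;x\mid Z)\le\ln8$;*
3. *$D(x_F\mid\theta,Z)\le h+\ln8$;*
4. *$D(\theta\mid Z)\le sw+h+\ln8+pn\kappa/4$.*

*Proof.* Modify the sampler so that it always reads exactly $\tau$ distinct words. It stops with output $0$ if it asks for more, and it reads dummy words if it asks for fewer. By Markov's inequality, this changes the output law by at most $1/8$. If $\mu_\theta$ is the new output law, the common part $\mu_\theta\wedge\nu_\theta$ has mass at least $1/8$.

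Let $P$ describe the following experiment. Draw $\theta\sim\pi$, and run the sampler with independent randomness $\omega$ to obtain $x$. Choose $R$ uniformly among the sets of $s$ addresses that contain the $\tau$ addresses read. Let $Z$ consist of $R$ and the words stored there. Finally, use an independent coin to accept with probability $\frac{d(\mu_\theta\wedge\nu_\theta)}{d\mu_\theta}(x)$.

The required law is $P'$, the law $P$ conditioned on acceptance. Acceptance has probability at least $1/8$. This gives $P'\le8P$ and assertion 1.

For assertion 2, fix a value $(r,a)$ of $Z$. Its probability under $P$, given $(\theta,\omega)$, equals

$$
\binom{S-\tau}{s-\tau}^{-1}\,\mathbf 1[\text{the table of }\theta\text{ has contents }a\text{ on }r]\ \mathbf 1[\text{the run with }\omega\text{ on contents }a\text{ stays in }r].
$$

This is a function of $\theta$ times a function of $\omega$. Moreover, $x$ is determined by $(\omega,Z)$. Hence $\theta$ and $x$ are independent given $Z$ under $P$. Mutual information is the least relative entropy to a product measure, so the chain rule shows that under $P'$

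$$I(\theta;x\mid Z)\le\mathrm{KL}(P'\,\|\,P)\le\ln8.$$

Next, given everything else in the experiment, each value of $R$ has probability at most

$$\binom{S-\tau}{s-\tau}^{-1}=e^h\binom Ss^{-1}.$$

Thus the $P'$-law of $(R,\theta,x_F)$ has density at most $8e^h$ with respect to $\mathrm{uniform}\otimes\pi\otimes\gamma$. By the chain rule,

$$\mathbb E\,\mathrm{KL}(P'_{\theta\mid R}\,\|\,\pi)+D(x_F\mid\theta,R)\le h+\ln8 .$$

The pairs $(\theta,R)$ and $(\theta,Z)$ determine each other, which proves assertion 3.

The uniform density on $[-1,1]$ is at most $e$ times the standard normal density. Therefore $D(\theta\mid R)\le h+\ln8+pn\kappa/4$. Given $R$, the variable $Z$ takes at most $2^{sw}$ values, and assertion 4 follows from (3.3). ∎

### 3.4. An entropy inequality for inner products

**Lemma 3.4.** *Let $m$ be a positive multiple of $8$, and let $(\theta,x,Z)$ be random variables with $I(\theta;x\mid Z)\le\ln8$. Let $u\in\mathbb R^m$ be a function of $\theta$, and let $(\xi,\eta)\in\mathbb R^m\times\mathbb R$ be a function of $x$. If*

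$$\mathbb E\big(\eta-u^T\xi/\sqrt m\big)^2\le8\delta^2,$$

*then*

$$D(u\mid Z)+2D(\xi\mid\theta,Z)\ \ge\ \frac m2\big(\ln(1/\delta)-7\big).$$

*Proof.* We may assume that both terms on the left are finite. Put $J=m/2$. Given $(\theta,Z)$, draw independent copies $x_1,\dots,x_J$ of $x$, with associated pairs $(\xi_j,\eta_j)$, and let $Y=(x_1,\dots,x_J)$. Conditional independence gives

$$I(u;Y\mid Z)\le I(\theta;Y\mid Z)\le\sum_{j=1}^JI(\theta;x_j\mid Z)\le J\ln8. \tag{3.6}$$

Let $\sqrt m\,d_j$ be the distance from $\xi_j$ to the span of $\xi_1,\dots,\xi_{j-1}$. If $\xi_j$ is replaced by an independent standard normal vector, then $md_j^2$ becomes chi-squared with $r>m/2$ degrees of freedom. The formula for its negative moments gives

$$\int d_j^{-m/4}\,\gamma(d\xi_j)=\prod_{i=1}^{m/8}\frac m{r-2i}\le4^{m/8}=2^{m/4}.$$

Apply (3.5) to $\xi_j$ with $f=-\frac m4\ln d_j$, conditioning on $(\theta,Z,\xi_1,\dots,\xi_{j-1})$. The earlier copies do not change the conditional law of $\xi_j$, so

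$$\mathbb E\ln d_j\ge-\ln2-\frac4mD(\xi\mid\theta,Z). \tag{3.7}$$

In particular, $d_j>0$ almost surely.

Now consider

$$f(u,Y)=-\frac1{2\delta^2}\sum_{j=1}^J\big(\eta_j-u^T\xi_j/\sqrt m\big)^2 .$$

The hypothesis gives $\mathbb Ef\ge-4J$. For fixed $Y$ and standard normal $u$, the vector $(u^T\xi_j/\sqrt m)_{j\le J}$ is Gaussian, and its covariance has determinant $\prod_jd_j^2$. Its density is therefore at most $(2\pi)^{-J/2}\prod_jd_j^{-1}$. It follows that

$$\int e^{f(u,Y)}\,\gamma(du)\le\prod_{j=1}^J\frac\delta{d_j}.$$

Using (3.5) and then (3.7), we obtain

$$D(u\mid Z,Y)\ge J\big(\ln(1/\delta)-4-\ln2\big)-2D(\xi\mid\theta,Z).$$

By (3.3) and (3.6), the left side is at most $D(u\mid Z)+J\ln8$. Since $4+\ln16<7$, the lemma follows. ∎

*Proof of Theorem 3.1.* Let $\tau$ be as in Lemma 3.3, so that $t\ge\tau/8$. If $\tau>B/(128w)$, we are done. Otherwise, apply that lemma with

$$s=\min\{S,\lfloor B/(128w)\rfloor\}\ge\tau .$$

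Let $v$ be a node of height at least $4$, so that $8$ divides $m_v$. Let $u$ be a row of $U_v$, let $\eta$ be the corresponding coordinate of $x_{T_v}$, and put $\xi=x_{F_v}$. By (3.2), the difference $\eta-u^T\xi/\sqrt{m_v}$ has second moment $\delta^2$ under $\nu_\theta$. Assertions 1 and 2 of Lemma 3.3 therefore supply the hypotheses of Lemma 3.4.

Sum its conclusion over all such nodes and all $p$ rows. There are $\kappa-3\ge\kappa/2$ heights, and $\sum_vm_v=n/4$ at each of them. Apply (3.4) to the rows within $\theta$, and to the sets $F_v$ one height at a time. The result is

$$D(\theta\mid Z)+2p(\kappa-3)\,D(x_F\mid\theta,Z)\ge\frac{pn\kappa}{16}\big(\ln(1/\delta)-7\big).$$

By assertions 3 and 4, the left side is at most $sw+2p\kappa(h+\ln8)+pn\kappa/4$. Since $n\ge128$, we have $2\ln8\le n/16$. Together with (3.1), this gives

$$sw+2p\kappa h\ \ge\ \frac{pn\kappa}{16}\big(\ln(1/\delta)-12\big)\ \ge\ \frac B{64}.$$

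As $sw\le B/128$, we conclude that $h\ge(n\ln K)/256$.

In particular $h>0$, so $1\le\tau\le s<S$. Hence $s=\lfloor B/(128w)\rfloor\ge B/(256w)$. The bounds $\binom S\tau\le(eS/\tau)^\tau$ and $\binom s\tau\ge(s/\tau)^\tau$ now give

$$\frac{n\ln K}{256}\le h\le\tau\ln\frac{eS}s\le8t\ln\frac{256e\,Sw}B .$$

The last logarithm is $O(\ln(2+Sw/B))$, which proves the theorem. ∎

Substituting particular values of $S$, $w$ and $K$ gives the following statements.

**Corollary 3.5.** *Fix $\epsilon>0$. Let $K\ge n^\epsilon$ and $w=O(\log K)$, and consider $(S,w,t)$-samplers for $\mathcal H(p,\kappa,K)$ as $\kappa\to\infty$.*

1. *If $p$ is fixed and $S=O(n\log n)$, then $t=\Omega(n\log n)$.*
2. *If $p$ is fixed and $t=O(n)$, then $S\ge n^{1+\Omega(1)}$.*
3. *If $p$ is arbitrary, $\ln K\ge p\kappa$ and $S=O(pn\kappa)$, then $t=\Omega(pn\kappa)$.*

By Remark 2.3, the method of [1] attains the bounds in the first and third statements.

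**Remark 3.6.** The lower bound also covers procedures with rounded output, whose total variation error is $1$. Put $\sigma=(2K)^{-1/2}$. Suppose that, on $\mathcal H(p,\kappa,2K)$, the output of a procedure can be coupled to lie within distance $\sigma$ of a true sample with probability at least $1/2$. Given $A\in\mathcal H(p,\kappa,K)$, run the procedure on $A-\sigma^2I$ and add independent $\mathcal N(0,\sigma^2I)$ noise.

Two Gaussians with covariance $\sigma^2I$ and means at most $\sigma$ apart have common mass greater than $0.6$. The resulting law is therefore within distance $0.7$ of $\mathcal N(0,A)$, and Theorem 3.1 applies.

## 4. Exact sampling from a low-precision factor

We now count all operations. Real arithmetic, square roots, comparisons and draws of standard normal or uniform variates have unit cost. So does arithmetic on integers of $O(\log n)$ bits, including division with remainder. We do not assume a unit-cost floor function on the reals. The integer part of $a$ is found by doubling and bisection in $O(\log(2+|a|))$ operations.

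**Theorem 4.1.** *Let $A\in\mathcal H(p,\kappa,K)$ be given by its leaf blocks and low-rank factors, and let $K$ be known. In the above model, a table of $O(pn\kappa)$ numbers can be built in $O(p^2n\kappa^2)$ operations. From this table, a vector with law exactly $\mathcal N(0,A)$ can be drawn in*

$$O\big(pn\min\{\kappa,\ \log(2p\kappa K)\}\big)$$

*expected operations.*

The idea is to write a sample as $\mu$ plus white noise of variance $\sigma^2=1/(2K)$, and to produce that noise by randomly rounding $\mu$. A short approximation of $\mu$ usually determines the rounded value.

### 4.1. Gaussian noise by rounding

Let $\rho$ be the length of a standard normal vector in $\mathbb R^3$, and let $\zeta$ be independent and uniform on $[0,1)$. Put $\lambda=2\sigma\rho$ and define the nondecreasing step function

$$\phi(a)=\lambda\left(\lfloor a/\lambda+\zeta\rfloor-\zeta+\tfrac12\right).$$

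This is a form of Wilson's coupling [17]. We include the short proof of the properties that we need.

**Lemma 4.2.** *For every $a\in\mathbb R$ and $\Delta>0$, we have $\phi(a)\sim\mathcal N(a,\sigma^2)$ and*

$$\Pr[\phi(a-\Delta)\ne\phi(a+\Delta)]\le\Delta/\sigma .$$

*Proof.* Given $\rho$, the variable $(\phi(a)-a)/\sigma$ is uniform on $[-\rho,\rho]$. By Archimedes' theorem, this is also the law of one coordinate of a standard normal vector in $\mathbb R^3$, given that its length is $\rho$. The first claim follows.

The jumps of $\phi$ form a uniformly shifted lattice of spacing $\lambda$. The probability in the second claim is thus at most $\mathbb E(2\Delta/\lambda)=\sqrt{2/\pi}\,\Delta/\sigma$. ∎

### 4.2. The algorithm

Set

$$\ell=\lceil2\log_2\kappa\rceil,\qquad m=2p\,2^\ell,\qquad k=p\kappa,\qquad b=\lceil\log_2(10m^4/\sigma)\rceil,\qquad \Delta=\sigma/m^2 .$$

Then $2p\kappa^2\le m\le4p\kappa^2$ and $b=\Theta(\log(2p\kappa K))$. If $b\ge\kappa$, Theorem 2.1 already gives the required bounds. We therefore assume that $\ell<b<\kappa$.

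The nodes of height $\ell$, which have size $m$, will be called *clusters*. We write $[X]$ for $X$ rounded entrywise to the nearest multiple of $2^{-b}$. Steps 1 and 2 are performed once, and Steps 3 to 5 are performed for each sample.

**Step 1: Factor the clusters.** The matrix $A'=A-\sigma^2I$ is SPD and HODLR of rank $p$. For each cluster $v$, use Theorem 2.1 to factor its diagonal block as $W_vW_v^T$. Then $\|W_v\|\le1$, and applying $W_v$ or its inverse costs $O(pm\ell)$. With $\overline W=\operatorname{diag}(W_v)$, the matrix

$$\tilde A=\overline W^{-1}A'\,\overline W^{-T}$$

has identity blocks on the clusters.

**Step 2: Factor the interactions between clusters.** Block row $v$ of $\tilde A-I$ consists of $\kappa-\ell$ pieces of rank at most $p$. Apply $W_v^{-1}$ to the corresponding rows of the low-rank factors of $A$, and compute a QR decomposition. This gives $Q_v\in\mathbb R^{m\times k}$, padded if necessary, whose columns are orthonormal and span a space containing the range of that block row. With $Q=\operatorname{diag}(Q_v)$, symmetry gives

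$$\tilde A=I-QQ^T+QHQ^T,\qquad H=Q^T\tilde AQ. \tag{4.1}$$

This is the usual compression step of solvers with nested bases [12, 18], applied at a single level.

The matrix $H$ is SPD of order $kn/m$, and its diagonal blocks are $I_k$. It is HODLR of rank $p$, with low-rank factors obtained from those of $A$ by applying $Q_v^TW_v^{-1}$ on each cluster. Factor it as $H=VV^T$ by Theorem 2.1. Store $V$, all $W_v$ and $Q_v$, and packed copies of $[Q_v]$ and $[Q_v]^T$ as described in Lemma 4.3 below.

**Step 3: Draw the random variables.** Draw independent standard normal vectors $z\in\mathbb R^n$ and $z'\in\mathbb R^{kn/m}$, and compute $y=Vz'$. Independently, draw $n$ independent copies $\phi_1,\dots,\phi_n$ of $\phi$. Define, but do not yet compute, the vector $\mu$ with blocks

$$\mu_v=W_v(z_v+Q_vr_v),\qquad r_v=y_v-Q_v^Tz_v. \tag{4.2}$$

**Step 4: Evaluate in low precision.** For each cluster with $\|z_v\|\le m$ and $\|y_v\|\le m$, compute

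$$\hat r_v=\big[\,y_v-[Q_v]^T[z_v]\,\big],\qquad \hat\mu_v=W_v\big(z_v+[Q_v]\hat r_v\big).$$

If $\phi_i(\hat\mu_i-\Delta)=\phi_i(\hat\mu_i+\Delta)$ for every $i\in v$, output these common values as the coordinates $x_i$, $i\in v$.

**Step 5: Complete the remaining clusters.** For every other cluster, evaluate (4.2) in real arithmetic and output $x_i=\phi_i(\mu_i)$ for $i\in v$.

### 4.3. Accuracy and computational cost

**Lemma 4.3.** *If $\|z_v\|\le m$ and $\|y_v\|\le m$, then $\|\hat\mu_v-\mu_v\|\le\Delta$, and $\hat\mu_v$ can be computed in $O(pmb)$ operations.*

*Proof.* Put $\varepsilon=m2^{-b}\le1$. Rounding changes each matrix or vector in Step 4 by at most $\varepsilon$ in norm. In particular, $\|[Q_v]\|\le2$. We have $\|r_v\|\le2m$ and

$$\|\hat r_v-r_v\|\le\varepsilon+2\varepsilon+m\varepsilon\le4m\varepsilon .$$

Since $\|W_v\|\le1$, it follows that

$$\|\hat\mu_v-\mu_v\|\le2\|\hat r_v-r_v\|+\varepsilon\|r_v\|\le10m^22^{-b}\le\Delta .$$

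After scaling by $2^b$, the arrays $[Q_v]$, $[z_v]$ and $\hat r_v$ are integral. Every partial sum in the two integer matrix-vector products has absolute value at most $6m^22^{2b}<2^{3b-1}$.

We compute these products by the standard device of packing several integers into one. Let $q=\lfloor\kappa/b\rfloor\ge\kappa/(2b)$. In each column of the two integer matrices, store each group of $q$ consecutive entries $a_0,\dots,a_{q-1}$ as

$$\sum_{j<q}a_j2^{3bj}.$$

This integer has $O(\kappa)=O(\log n)$ bits. Multiply the packed columns by the entries of the vector and add them. By the bound on the partial sums, the entries of the product are the balanced base-$2^{3b}$ digits of the results.

The two products cost $O(m\lceil k/q\rceil+k\lceil m/q\rceil)=O(pmb)$. Rounding and unpacking cost $O(mb)$, and applying $W_v$ costs $O(pm\ell)$. ∎

*Proof of Theorem 4.1.* By Lemma 4.3 and the monotonicity of $\phi_i$, every coordinate output in Step 4 equals $\phi_i(\mu_i)$. The same is true in Step 5. By Lemma 4.2, the conditional law of $x$ given $\mu$ is therefore $\mathcal N(\mu,\sigma^2I)$. Moreover,

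$$\mu=\overline W\big((I-QQ^T)z+QVz'\big)$$

is a centered Gaussian vector, and (4.1) shows that its covariance is $A'$. Hence $x\sim\mathcal N(0,A)$ exactly.

Steps 1 and 2 cost $O(mk^2)$ per cluster, including the rounding of $Q_v$, and $O(k^3n/m)$ for the factorization of $H$. Their total cost is $O(nk^2)=O(p^2n\kappa^2)$. They store $O(nk)$ numbers.

Step 3 costs $O(n+k^2n/m)=O(pn)$. By Lemma 4.3, computing all the $\hat\mu_v$ costs $O(pnb)$. Each $\phi_i$ is evaluated at most three times, at points within $2\Delta$ of $\mu_i$. We have $\mathbb E|\mu_i|\le1$ and $\mathbb E\rho^{-1}\le1$, and $\phi_i$ is independent of $\mu_i$. By Jensen's inequality, the integer parts in these evaluations have expected cost $O(\log(2/\sigma))=O(b)$ per coordinate.

It remains to bound the cost of Step 5. Since $z_v\sim\mathcal N(0,I_m)$ and $y_v\sim\mathcal N(0,I_k)$, each norm test fails with probability at most $1/m$. Given $z$ and $z'$, Lemma 4.2 shows that one of the $m$ equality tests fails with probability at most $m\Delta/\sigma=1/m$. A cluster thus reaches Step 5 with probability at most $3/m$. Evaluating (4.2) there costs $O(mk)$, so the expected total is $O(nk/m)=O(n)$.

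The expected cost of one sample is therefore $O(pnb)$. ∎

**Remark 4.4.** The algorithm also gives a sampler in the sense of Definition 2.2, with $w=O(\log(nK))$, $S=O(pn\kappa)$ and the same cost per sample. Keep the packed arrays, and round the stored real numbers as in Remark 2.3. With a sufficient multiple of $\log(nK)$ bits, this adds at most

$$\beta=(nK)^{-10}(1+\|z\|+\|z'\|)$$

to the errors in Steps 4 and 5. The output is still $(\phi_i(\mu_i))_i$ unless some $\phi_i$ jumps within $\beta$ of $\mu_i$. By Lemma 4.2, this has probability at most $n\,\mathbb E\beta/\sigma\le1/n$. A cluster still reaches Step 5 with probability $O(1/m)$. Thus the upper and lower bounds in Table 1 apply to the same class of samplers.

The rounding makes the algorithm nonlinear. A standard transcendence argument [3] shows that no exact linear sampler achieves the same saving.

**Proposition 4.5.** *For every $K>1$ there is a matrix $A\in\mathcal H(p,\kappa,K)$ with the following property. Suppose that a straight-line program of additions, subtractions and multiplications by real constants computes $z\mapsto Wz$, where $W$ has any number of columns and $WW^T=A$. Then the program has at least $pn\kappa/2$ multiplications.*

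*Proof.* Start with $aI$, where $1/K<a<1$. Fill $p$ rows of each lower sibling block with small numbers, all algebraically independent over $\mathbb Q$, and complete the matrix by symmetry. If these numbers are small enough, the matrix lies in $\mathcal H(p,\kappa,K)$. There are $pn\kappa/2$ of them, and all belong to the field generated by the constants of the program. The program therefore has at least that many constants. ∎

## 5. Conclusion

For HODLR covariances of fixed rank, stored in $O(n\log n)$ read-only words of $O(\log n)$ bits, the condition number governs the worst-case cost of one sample. When $K=n^{\Theta(1)}$, the symmetric factorization of [1] is optimal up to a constant factor, even against nonlinear and approximate samplers. When $K=n^{o(1)}$ it is not optimal, and for bounded $K$ the cost falls to $O(n\log\log n)$. With real storage, the faster sampler is exact.

The results are asymptotic. The constants have not been optimized, and we report no timings. The hard matrices are built for the proof, so covariances generated by particular kernels may be easier. The lower bound also does not limit the amortized cost of producing many samples in one batch.

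Two gaps remain. For $K=n^{o(1)}$ the bounds can differ by a factor $\log\log n$, and we do not know whether bounded $K$ allows exact sampling in $O(n)$ operations. For growing rank and $K=n^{O(1)}$, Theorem 3.1 gives at most order $n\log n$, while the upper bound grows with $p$. The same ceiling appears in the bound of [6] for matrix-vector multiplication over fields of polynomial size.
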